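# Finite Tests for Q-Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kelly and Watson asked whether the Q-property of a nondegenerate $n\times n$ matrix $M$ can be decided from a simple finite set of right-hand sides depending on $M$. It is proved that for $n\ge 8$ no finite set of points of the unit sphere, depending continuously on $M$, will do. If the continuous test vectors are allowed to vanish, the least number required is $n^2-\Theta(n)$. The same construction measures two other kinds of finite test. The least total degree of a set of polynomials whose signs characterize the nondegenerate Q-matrices is $2^{n^2+O(n\log n)}$. Assuming the Exponential Time Hypothesis, the time needed to recognize these matrices is $2^{\Theta(n^2)}$, up to a polynomial in the input length.

## 0. NOTATION

We write $E^n$ for Euclidean $n$-space, $e_i$ for its standard basis vectors, and $\mathbf 1$ for a vector of ones. Vector inequalities, including strict ones, are componentwise. The sum of the components of $z$ is $\Sigma z$. For an index set $S$, the vector $u_S$ agrees with $u$ on $S$ and is zero elsewhere, and $u(S)=\Sigma u_S$. A square matrix is *nondegenerate* when none of its principal minors vanishes. The set of real nondegenerate matrices of order $n$ is $\mathcal N_n$.

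## 1. INTRODUCTION

The linear complementarity problem $(M/q)$ asks for a solution of

$$w-Mz=q,\qquad w\ge0,\quad z\ge 0,\quad w^tz=0 .$$

It is solvable exactly when $q$ lies in one of the $2^n$ complementary cones, each generated by one vector from every pair $\{e_i,-M_{\cdot i}\}$. Otherwise we call $q$ *uncovered*. A matrix with no uncovered vector is a *Q-matrix*.

Our subject is how large a finite characterization of Q-matrices has to be. Call maps $q_1,\dots,q_N:\mathcal N_n\to E^n$ a *test set* if $M\in\mathcal N_n$ is a Q-matrix whenever all the problems $(M/q_i(M))$ are solvable. Kelly and Watson [8] showed that constant vectors cannot form a test set for $n=3$, and that the vectors $-e_i,M_{\cdot i}$ also fail. They left open whether some simple test set depending on $M$ exists. Some regularity must be required, since one arbitrary map can always select an uncovered vector when there is one.

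Finite characterizations in orders at most three were later given by Fredricksen, Watson and Murty [3] and by Ghorbal and Kozaily [5]. Morris [10] showed that the signs of all the minors do not determine the Q-property. Naiman and Stone [12] and De Loera and Morris [2] gave recognition algorithms for every order. We prove the following for nondegenerate matrices.

* For $n\ge8$ there is no finite test set of continuous maps into the sphere $S^{n-1}$. For $n\le3$ there is one.
* Let $\kappa(n)$ be the least size of a test set of continuous maps into $E^n$. For $n\ge12$,
$$(n-10)(n-11)+1\le\kappa(n)\le n^2-n+1 .$$
Thus about one test problem is needed for each entry of $M$.
* Let $D(n)$ be the least sum of degrees of a set of polynomials in $M$ whose signs determine the Q-property on $\mathcal N_n$. Then $\log_2D(n)=n^2+O(n\log n)$. For P-matrices, by comparison, the principal minors have total degree $n2^{n-1}$.
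* Under the Exponential Time Hypothesis, no algorithm recognizes Q-matrices, or computes a test set, in time $2^{o(n^2)}$ times a polynomial in the input length. Enumerating the cells cut out by the cones is therefore optimal up to the constant in the exponent.

All the lower bounds rest on one construction, which develops the visibility method of [8]. Counting continuous local choices is in the spirit of the Schwarz genus, as used by Smale [13]. Closest to the last result is the work of Myrisiotis [11] on surjectivity of ReLU networks. He obtains an exponent quadratic in the dimension by storing many choices as digits of one coordinate, following [4], and we use this device too. His networks may have many more units than dimensions, whereas $(M/q)$ has only $n$ complementary pairs.

Small test sets are produced in Sec. 2, and the construction is given in Sec. 3. Sections 4 and 5 contain the lower bounds for test sets. Section 6 treats polynomial conditions, and Sec. 7 running time.

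## 2. SMALL TEST SETS

For nondegenerate $M$, a vector is uncovered iff it has a negative coordinate in every complementary basis. Hence the pairs $(M,q)$ with $q$ uncovered form an open subset of $\mathcal N_n\times E^n$.

**THEOREM 1.** *For every $n$ there is a test set of $n^2-n+1$ maps of class $C^\infty$. For $n\le3$ there is a finite test set of continuous maps into $S^{n-1}$.*

*Proof.* Let $U$ be the set of matrices in $\mathcal N_n$ that are not Q-matrices. It is the union of the open sets $U_q=\{M\in\mathcal N_n: q\text{ is uncovered}\}$, each invariant under positive scaling of columns. The matrices of $U$ with diagonal entries $\pm1$ form a manifold of dimension $d=n^2-n$. By the covering dimension theorem, this manifold has a countable, locally finite partition of unity $(\varphi_\alpha)$, subordinate to the $U_q$, with at most $d+1$ functions nonzero at any point. Extend the $\varphi_\alpha$ to $U$ by invariance under column scaling.

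We use a standard device of Milnor. For a finite nonempty index set $\sigma$, let $V_\sigma\subset U$ be the set where every $\varphi_\alpha$ with $\alpha\in\sigma$ is positive and exceeds every $\varphi_\beta$ with $\beta\notin\sigma$. These sets are open, and those with $|\sigma|\le d+1$ cover $U$. Different index sets of equal size give disjoint sets $V_\sigma$. Each $V_\sigma$ lies in some $U_{q_\sigma}$.

Choose $C^\infty$ functions $\psi_\sigma\ge0$ on the space of all matrices, positive exactly on $V_\sigma$. Scale them so that their sum converges uniformly with all derivatives, and put

$$q_r(M)=\sum_{|\sigma|=r}\psi_\sigma(M)\,q_\sigma,\qquad r=1,\dots,d+1 .$$

Every nonzero $q_r(M)$ is uncovered, and for $M\in U$ at least one is nonzero. This proves the first statement.

For $n\le3$ the nondegenerate Q-matrices form an open set [8, Sec. 4], so $U$ is open and closed in $\mathcal N_n$. Take a unit vector $e$ that is not a negative multiple of any $q_\sigma$ in use. Replace $q_r$ by $q_r+(\max_j\|q_j\|-\|q_r\|)e$ on $U$, and by $e$ off $U$. The new maps are continuous and nowhere zero, and on $U$ a longest $q_r$ is unchanged. Now normalize. ∎

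This proves existence only. Section 7 shows that no test set is likely to be easy to evaluate.

## 3. PRELIMINARIES ON VISIBILITY

We first show that three extra pairs of vectors turn the statement "$(A/p)$ is solvable for all $p>v$" into the Q-property, for suitable $A$. Informally, we build two convex rooms with a common wall and put a viewpoint in each. The complementary cones of $A$ fill part of the wall. Some point is visible from both viewpoints exactly when they leave a window.

**DEFINITION.** A matrix $A\in\mathcal N_m$ is *admissible* if its diagonal entries equal $-1$ and all its entries are at least $-1$.

Fix an admissible $A$ and $v\in E^m$. For $S\subset\{1,\dots,m\}$, let $L_S$ be the linear form that is $0$ on $e_i$ for $i\notin S$ and $1$ on $-A_{\cdot i}$ for $i\in S$. Choose $\mu$ and $K$ such that, for all $S$,

$$0<\mu<1,\quad K>\max(1,|v_1|,\dots,|v_m|),\quad \mu\ne L_S(\mathbf 1),\quad \mu\ne K+L_S(v+\mathbf 1). \tag{1}$$

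Any small enough $\mu$ and large enough $K$ will do. One choice serves for all $(A,v)$ near a given pair. One choice also serves for fixed $A$ and all $v$ in a bounded set.

Write points of $E^{m+3}$ as $y=(p,\lambda,s,h)$ with $p\in E^m$. The viewpoints are $P_\pm=(v+\mathbf 1,\mu,\pm\frac12,1)$. Define matrices $R,R'$ by their columns:

| column | $R$ | $R'$ |
|---|---|---|
| $i\le m$ | $(e_i,0,0,0)$ | $(-A_{\cdot i},1,0,0)$ |
| $m+1$ | $(0,-1,0,0)$ | $(0,0,1,0)$ |
| $m+2$ | $(0,K,0,1)$ | $(v,0,-1,1)$ |
| $m+3$ | $-P_+$ | $-P_-$ |

Put $M(A,v)=-R^{-1}R'$. Since $\det R=\pm\frac12$ and only one column of $R$ involves $v$, the entries of $M(A,v)$ are polynomials in $A$ and $v$, of degree at most 2 in $v$. Finally, put $\lambda'=\min_i(p_i-hv_i)$ and define the window

$$W=\{y:\ s=0,\ h>0,\ 0<\lambda<\lambda',\ (A/p)\text{ has no solution}\}.$$

**LEMMA 2.** *The matrix $M=M(A,v)$ is nondegenerate. It is a Q-matrix iff $(A/p)$ is solvable for every $p>v$. If $q$ is uncovered for $M$ and $Rq=y=(p,\lambda,s,h)$, then $h>0$ and*

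$$y^*=\bigl(p+2|s|(v+\mathbf 1),\ \lambda+2|s|\mu,\ 0,\ h+2|s|\bigr)\in W .$$

*In particular, the vector*

$$\pi(y)=\frac{p+2|s|(v+\mathbf 1)}{h+2|s|}$$

*is uncovered for $A$ and satisfies $\pi(y)>v$.*

*Proof.* A choice of one vector from each of the first $m+2$ pairs is independent and spans one of the hyperplanes

$$s=0,\qquad s=-h,\qquad \lambda=Kh+L_S(p),\qquad \lambda=L_S(p-hv).$$

By (1), none contains $P_+$ or $P_-$. So $M$ is nondegenerate.

Let $C$ be the union of the cones generated by these choices. Then $R^{-1}y$ is uncovered iff both rays $\{y+\alpha P_\pm:\alpha\ge0\}$ miss $C$. This is the visibility criterion of [8, Theorem 3]. The set $C$ has four parts. In each, $h\ge0$ and $(w,z)$ ranges over nonnegative complementary pairs:

$$\begin{aligned}
C_1:&\quad s=0, && p=w-Az, && \lambda\le Kh+\Sigma z;\\
C_2:&\quad s=-h, && p-hv=w-Az, && \lambda\le\Sigma z;\\
C_3:&\quad s\ge0, && p=w-Az, && \lambda=Kh+\Sigma z;\\
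C_4:&\quad s\ge-h, && p-hv=w-Az, && \lambda=\Sigma z.
\end{aligned}$$

The rooms are the open convex cones

$$\Omega_-=\{0<\lambda<\lambda',\ -h<s<0\},\qquad \Omega_+=\{0<\lambda<\lambda',\ \lambda<Kh,\ s>0\},$$

and $P_\pm\in\Omega_\pm$. We claim that

$$\Omega_\pm\cap C=\varnothing,\qquad \partial\Omega_\pm\setminus C=W. \tag{2}$$

No point of $C_4$ has $0<\lambda<\lambda'$. Indeed, admissibility would give $w_j\ge\lambda'-\Sigma z>0$ for every $j$, hence $z=0$ and $\lambda=0$. The conditions on $s$ and $\lambda$ keep $C_1,C_2,C_3$ out of both rooms. The set $W$ misses $C_2$ because $h>0$, and it misses $C_1$ and $C_3$ because $(A/p)$ is unsolvable. A point of $W$ has some $p_i<0$, so $\lambda<-hv_i<Kh$. Thus $W$ lies on the boundary of both rooms.

Now let $y$ be a boundary point of either room. Then $h\ge0$, $s\ge-h$ and $0\le\lambda\le\lambda'$. Let $i$ attain the minimum defining $\lambda'$.

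* If $\lambda=0$ or $\lambda=\lambda'$, then $y\in C_4$, with $z=\lambda e_i$.
* If $s=-h$, then $y\in C_2$, with $z=\lambda'e_i$.
* If $\lambda=Kh$ and $s\ge0$, then $p\ge0$ and $y\in C_3$, with $z=0$.

In the remaining case $s=0$, $h>0$ and $0<\lambda<\lambda'$. Suppose $y\notin W$, so that $(A/p)$ is solvable. If $\lambda\le Kh$, any solution puts $y$ in $C_1$. If $\lambda>Kh$, the least component $p_j$ of $p$ exceeds $\lambda-Kh$, and the solution $z=p_je_j$ puts $y$ in $C_1$. This proves (2).

If $y\in W$, then $y+\alpha P_\pm\in\Omega_\pm$ for $\alpha>0$, so $R^{-1}y$ is uncovered.

Conversely, suppose both rays from $y$ miss $C$. Each ray eventually lies in its room. By (2) it either starts there or meets $W$. If $s>0$, the ray along $P_-$ must meet $W$, and it can do so only at $y+2sP_-=y^*$. The ray along $P_+$ cannot meet $W$, so $y\in\Omega_+$ and $h>0$. The case $s<0$ is symmetric. If $s=0$, then $y=y^*\in W$.

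Finally, $W$ is nonempty iff some $p>v$ is uncovered for $A$. ∎

For $A=(-1)$ the lemma gives nondegenerate $4\times4$ matrices that are Q-matrices exactly when $v\ge0$. This recovers the instability found in [8].

We next prescribe the window. Let $T\ge0$ be a $k\times k$ matrix with zero diagonal and spectral radius less than 1. For $u>0$ and an index set $S$, let $z^S(u)$ be the vector that vanishes off $S$ and satisfies $z=u+Tz$ in the rows of $S$. Put $\bar z(u)=(I-T)^{-1}u$. The Neumann series gives $u_S\le z^S(u)\le\bar z(u)$. The nonnegative complementary solutions of $w+z=u+Tz$ are exactly those with $z=z^S(u)$ for some $S$.

Given an $r\times k$ matrix $B$, a vector $b$, vectors $c,\ell>0$ and a number $\theta$, define

$$G=\{u>\ell:\ c^t\bar z(u)<\theta,\ \text{and no }S\text{ satisfies }Bz^S(u)\ge b\}. \tag{3}$$

Multiplying $B,b,c,\theta$ by a positive constant does not change $G$, so we assume their entries lie in $[-1,1]$. In applications this scaling is understood, with one constant for a whole bounded family of data.

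**LEMMA 3.** *Put $v=(\ell,1,1,-b,-\theta)$. There is an admissible matrix $A$ of order $k+r+3$, depending affinely on $T,B,c$, such that $G$ is the projection of $\{p>v: p\text{ is uncovered for }A\}$ to the first $k$ coordinates. Hence $M(A,v)$, of order $k+r+6$, is a Q-matrix iff $G=\varnothing$.*

*Proof.* For $p=(u,p',p'',\hat p,\check p)$, let $w-Az=p$ be the system

$$\begin{aligned}
w+z&=u+Tz,\\
w'+z'&=p'+\Sigma z+2z'',\\
w''+z''&=p''+2z',\\
\hat w+\hat z&=\hat p+Bz+z'\mathbf 1,\\
\check w+\check z&=\check p+c^tz+z'',
\end{aligned}$$

where unmarked $w,z$ now denote the first $k$ components. The matrix is block triangular with diagonal blocks $T-I$, $\begin{pmatrix}-1&2\\2&-1\end{pmatrix}$ and $-I$. It is therefore nondegenerate, and it is admissible.

Let $p>v$ and $u\notin G$. We find a solution with $\hat z=0$ and $\check z=0$. If $c^t\bar z(u)\ge\theta$, take $z=\bar z(u)$, $z'=p'+\Sigma z$, $z''=0$. If $Bz^S(u)\ge b$, take $z=z^S(u)$, $z'=0$, $z''=p''$. In both cases all right-hand sides are nonnegative, and complementarity holds.

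Let $u\in G$. Extend $u$ to $p>v$ with $\hat p,\check p$ so close to $-b,-\theta$ that $\check p+c^t\bar z(u)<0$ and every $\hat p+Bz^S(u)$ has a negative component. In a solution, the last two lines force $z',z''>0$. The second and third lines then give $z'>2z''>4z'$, which is impossible. ∎

## 4. TEST SETS ON THE SPHERE

The next example is a Q-matrix near which the uncovered set can open at any one of a continuum of places.

**THEOREM 4.** *For every $n\ge8$ there is a Q-matrix $M_0\in\mathcal N_n$ such that every finite test set continuous at $M_0$ contains a map vanishing at $M_0$. In particular, no finite test set consists of continuous maps into $S^{n-1}$.*

*Proof.* Let $m=n-3$, $2\le a\le3$ and $0\le\epsilon\le1$. Let $J=\{5,\dots,m-1\}$, which may be empty. Define an admissible matrix $A$ by the system

$$\begin{aligned}
w_1+z_1&=p_1, & w_2+z_2&=p_2+z_1,\\
w_3+z_3&=p_3+z_1+2z_4, & w_4+z_4&=p_4+2z_3,\\
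w_j+z_j&=p_j\quad(j\in J), & w_m+z_m&=p_m+\epsilon f(z),
\end{aligned}$$

where $f(z)=-z_1+2z_3+2az_4+z(J)$. Put $v=(1,-1,0,1,0,\dots,0,-\epsilon(a+\epsilon))$, with $v_j=0$ for $j\in J$.

For $p>v$, the first $m-1$ rows have two solutions with $z_1=p_1$, $z_2=0$ and $z_J=p_J$. In them $(z_3,z_4)$ is $(p_3+p_1,0)$ or $(0,p_4)$, and $f$ takes the values

$$p_1+2p_3+p(J),\qquad 2ap_4-p_1+p(J). \tag{4}$$

If $p_2\ge0$, there is also a solution with $z_1=z_3=0$, $z_4=p_4$ and $f>2a$. If $p_2<0$, every solution has $z_1=p_1$ and $z_3z_4=0$, so $f$ is at most the larger number in (4).

Let $\epsilon>0$. If $p>v$ is uncovered, then $f<a+\epsilon$ on all these solutions. Hence $p_2<0$, and both numbers in (4) are below $a+\epsilon$. It follows that

$$|p_1-a|<\epsilon . \tag{5}$$

Also $p_m<0$, so $p$ lies in a bounded set independent of $a$ and $\epsilon$. Uncovered vectors $p>v$ do exist: take $p_1=a$, $p_2=-\frac12$, and the other components slightly above those of $v$.

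At $\epsilon=0$ the pair $(A,v)$ does not depend on $a$, and every $p>v$ is covered. Choose $\mu,K$ for this pair, and let $M_0,R_0,\pi_0$ be the resulting objects of Lemma 2. Then $M_0$ is a Q-matrix. For small $\epsilon>0$ the matrices $M_{a,\epsilon}=M(A,v)$ are nondegenerate and are not Q-matrices, and they tend to $M_0$ as $\epsilon\to0$.

Suppose a test set $q_1,\dots,q_N$ is continuous at $M_0$ with every $q_i(M_0)\neq0$. Fix $a$. For some $i$, the vector $q_i(M_{a,\epsilon})$ is uncovered along a sequence $\epsilon\to0$. The vectors $y=Rq_i(M_{a,\epsilon})$ tend to $y_0=R_0q_i(M_0)\ne0$.

By Lemma 2, $h>0$ and $y=y^*-2|s|P$ with $P\in\{P_+,P_-\}$. The points of $W$ with $h=1$ are uniformly bounded, so $\|y\|$ is at most a constant times $h+2|s|$. Hence $h+2|s|$ is positive at $y_0$, and $\pi(y)\to\pi_0(y_0)$. By (5), $a$ is the first component of $\pi_0(R_0q_i(M_0))$. This allows only $N$ values of $a$, whereas $a\in[2,3]$ was arbitrary. ∎

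## 5. THE SIZE OF CONTINUOUS TEST SETS

We now confine the window to a small simplex and let many walls sweep across it independently. A continuous test vector cannot pass through a wall while remaining uncovered.

We use the Poincaré–Miranda theorem [9]: continuous functions $H_1,\dots,H_d$ on $[-\rho,\rho]^d$ have a common zero if each $H_a$ is nonpositive on the face $x_a=-\rho$ and nonnegative on the face $x_a=\rho$.

**THEOREM 5.** *For $n\ge12$, every test set of continuous maps has more than $(n-10)(n-11)$ members. Consequently $\kappa(n)=n^2-\Theta(n)$.*

*Proof.* Put $k=n-10$ and $d=k(k-1)$. Let $t=(t_{ij})\in E^d$, where $1\le i,j\le k$ and $i\ne j$. Define a matrix $T(t)$, indexed by $0,1,\dots,k+1$, by

$$T_{ij}=t_{ij},\qquad T_{i0}=1-1/i,\qquad T_{k+1,i}=i-1\qquad(1\le i,j\le k,\ i\ne j),$$

with all other entries zero. Its spectral radius is below 1 for small $t$. Put $\ell_0=\ell_{k+1}=1$ and $\ell_i=1/i$ for $1\le i\le k$.

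Write $\sigma_S(u,t)=\Sigma z^S(u)$, which is defined for small $t$ of either sign. For $i<j$, solving two linear equations gives

$$\sigma_{\{0,i,j\}}(\ell,t)=1+\frac{2+t_{ij}+t_{ji}}{1-t_{ij}t_{ji}},\qquad
\sigma_{\{i,j,k+1\}}(\ell,t)=1+\frac{2+\frac ijt_{ij}+\frac jit_{ji}}{1-t_{ij}t_{ji}} .$$

List these index sets as $S_1,\dots,S_d$, and put $F_a(t)=\sigma_{S_a}(\ell,t)-3$. Then $F(0)=0$, and $F'(0)$ is block diagonal with the nonsingular blocks $\begin{pmatrix}1&1\\ i/j&j/i\end{pmatrix}$. So $F$ has a local inverse.

The solution of $F'(0)t=\mathbf 1$ is $t_{ij}=j/(i+j)$, which is positive. We can therefore choose a small $\epsilon>0$, and then $\rho>0$, such that

$$t(x)=F^{-1}(\epsilon\mathbf 1+x)$$

is positive and as small as we please on the cube $X=[-\rho,\rho]^d$.

Apply Lemma 3 with $T=T(t(x))$, $c=\mathbf 1$ and $\theta=\Sigma\bar z(\ell)+\delta$, where $\delta>0$ is small. Let $Bz\ge b$ be the two inequalities expressing $\Sigma z=3+\epsilon$. Use the constants $\mu,K$ chosen for $t=0$, $\epsilon=\delta=0$. We obtain a continuous family $M(x)$ of nondegenerate matrices of order $(k+2)+2+6=n$.

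The set $G(x)$ in (3) is a nonempty open simplex with finitely many hyperplanes removed. So no $M(x)$ is a Q-matrix. Every $u\in G(x)$ satisfies $u>\ell$ and $\Sigma(u-\ell)<\delta$, because $\bar z(u)-\bar z(\ell)\ge u-\ell$.

Put $g_a(u,x)=\sigma_{S_a}(u,t(x))-3-\epsilon$, so that $g_a(\ell,x)=x_a$. For $\delta$ small enough,

$$g_a(u,x)\ne0\quad\text{and}\quad|g_a(u,x)-x_a|<\rho\qquad\text{for all }x\in X,\ u\in G(x). \tag{6}$$

Suppose $q_1,\dots,q_d$ is a continuous test set, with repetitions allowed. The relatively open sets

$$U_a=\{x\in X: q_a(M(x))\text{ is uncovered for }M(x)\}$$

cover $X$. For $x\in U_a$, let $u^a(x)$ consist of the first $k+2$ components of $\pi(Rq_a(M(x)))$. By Lemmas 2 and 3, $u^a$ is continuous and $u^a(x)\in G(x)$.

Take a partition of unity $(\varphi_a)$ on $X$ with the support of $\varphi_a$ contained in $U_a$. Define $H_a(x)=\varphi_a(x)g_a(u^a(x),x)$ on $U_a$, and $H_a=0$ elsewhere. These functions are continuous. By (6) they satisfy the face conditions, so they have a common zero. At that point some $\varphi_a$ is positive, and then $H_a\ne0$ by (6). This contradiction proves the lower bound, and Theorem 1 gives the upper bound. ∎

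## 6. POLYNOMIAL CHARACTERIZATIONS

A *threshold function* of $k$ variables is a $0$–$1$ function on the subsets of $\{1,\dots,k\}$ such that, for some $u$ and $a$, $f(S)=1$ iff $u(S)>a$. Kahn, Komlós and Szemerédi [7], sharpening a theorem of Zuev [14], showed that the number $\tau_k$ of such functions satisfies

$$\log_2\tau_k=k^2-k\log_2k+O(k). \tag{7}$$

**THEOREM 6.** *The least total degree $D(n)$ of a set of polynomials whose signs determine the Q-property on $\mathcal N_n$ satisfies*

$$n^2-n\log_2n-O(n)\le\log_2D(n)\le n^2+O(n).$$

*Proof.* Upper bound: The complementary cones have $H=n2^{n-1}$ facets in all. Each has a normal $\nu$ whose components are cofactors, of degree at most $n-1$ in $M$. These normals span $E^n$. The signs of the $n\times n$ determinants formed from them determine which sign vectors $(\operatorname{sign}\nu^tq)_\nu$ occur, since a chirotope determines its covectors [1]. The signs of the principal minors of $M$ say on which side of each facet each cone lies. Together these signs decide whether the cones cover $E^n$. The total degree is at most $n^2\binom Hn+n2^n=2^{n^2+O(n)}$.

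Lower bound: Let $k\ge1$, and let $\mathcal F_k$ be the set of increasing threshold functions that depend on all $k$ variables. For a small rational $\gamma>0$ and $f\in\mathcal F_k$, put

$$\Pi_f=\{u:\ u(S)\ge1\text{ when }f(S)=1,\ \ u(S)\le1-\gamma\text{ when }f(S)=0\}.$$

Take $\gamma$ so small that each of these systems has a strict solution. The polyhedra $\Pi_f$ are rational and pairwise disjoint. They lie in $\{u\ge\gamma\mathbf 1\}$, because for each $i$ there is an $S$ with $f(S)=0$ and $f(S\cup\{i\})=1$.

Fix $c>0$ with rationally independent components. The minimum $\theta_f$ of $c^tu$ on $\Pi_f$ is attained at a rational vertex $u^f$. Hence the numbers $\theta_f$ are distinct.

Apply Lemma 3 with $T=0$ and the two inequalities $1-\gamma\le\Sigma z\le1$. Let $(\ell,\theta)$ range over a bounded open box of positive vectors containing every $(u^f,\theta_f)$. This gives matrices $M(\ell,\theta)\in\mathcal N_{k+8}$, with entries of degree at most 2 in $(\ell,\theta)$, and

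$$G=\{u>\ell:\ c^tu<\theta,\ \text{no }u(S)\text{ lies in }[1-\gamma,1]\}.$$

Let $(\ell,\theta)$ be close to $(u^f,\theta_f)$, with $\ell<u^f$. Every $u\in G$ then has $\sum_i|u_i-u_i^f|<\gamma$, which forces $u\in\Pi_f$. So $G$ is empty if $\theta\le\theta_f$. If $\theta>\theta_f$, then $G$ contains the strict solutions of the system for $\Pi_f$ that are close enough to $u^f$. Thus the Q-property changes across a relatively open piece of the hyperplane $\theta=\theta_f$.

Substitute $M(\ell,\theta)$ into an optimal set of polynomials, and multiply together those that do not become identically zero. The product has degree at most $2D(k+8)$. Where it is nonzero, the Q-property is locally constant. It is therefore divisible by every $\theta-\theta_f$, and so

$$2D(k+8)\ge|\mathcal F_k| .$$

A threshold function becomes increasing after some variables are complemented. Marking each variable as absent, complemented or unchanged gives $\tau_k\le2+3^k\max_{1\le j\le k}|\mathcal F_j|$. The function $D$ is nondecreasing, since $M\oplus(1)$ is a nondegenerate Q-matrix iff $M$ is. Now apply (7) with $k=n-8$. ∎

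## 7. RUNNING TIME

The Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\epsilon N})$. By the sparsification lemma [6], it implies that 3-SAT with $L$ clauses cannot be solved in time $2^{o(L)}$.

**THEOREM 7.** *The Q-property of a rational $M\in\mathcal N_n$ of encoding length $\Lambda$ can be decided in time $2^{n^2+O(n)}\Lambda^{O(1)}$. If ETH holds, it cannot be decided in time $2^{o(n^2)}\Lambda^{O(1)}$, and no test set of rational vectors can be computed in that time.*

*Proof.* The upper bound is standard. The $H=n2^{n-1}$ facet hyperplanes form at most $\sum_{i\le n}\binom Hi=2^{n^2+O(n)}$ open cells. List them by inserting the hyperplanes one at a time, using linear programming. Then test one point of each cell against the $2^n$ cones.

For the lower bound, we turn a formula with $L$ clauses into a nondegenerate matrix of order $O(\sqrt L)$ that is a Q-matrix iff the formula is unsatisfiable.

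Make three copies of every variable, and let the $g$th literal of each clause use copy $g$. Each clause forbids one pattern of three bits, one bit from each copy. For every variable, also forbid the six patterns in which its copies disagree. After padding and repetition we have $d^2$ bits in each copy and $d^2$ forbidden patterns, where $d=O(\sqrt L)$.

Store copy $g$ as $d$ integers $Y_{g1},\dots,Y_{gd}$, using their binary digits $0,\dots,d-1$. Index the patterns by $(a,a')\in\{1,\dots,d\}^2$. Pattern $(a,a')$ says that, for $g=1,2,3$, digit $I_g(a,a')$ of the integer numbered $J_g(a,a')$ in copy $g$ equals $V_g(a,a')$. The formula is satisfiable iff some choice of the integers exhibits no pattern.

We use $3d$ *data* variables $z_{gj}$ and the following $0$–$1$ *control* variables:

* $\xi_a,\xi'_{a'}$ select a pattern;
* $\alpha_{gj}$ $(1\le j\le d)$ select an integer;
* $\beta_{gi}$ $(0\le i<d)$ select a digit, and $\nu_g$ is its value;
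* $\eta_{gi}$ $(0\le i\le2d)$ are the digits of the selected integer.

Put $\Theta=3d\,2^d$, so that $\Theta\le2^{2d+1}$. Impose, for all indices in range,

$$\Sigma\xi=\Sigma\xi'=\Sigma\alpha_g=\Sigma\beta_g=1,\qquad|\eta_{gi}-\nu_g|\le1-\beta_{gi}\quad(i<d), \tag{8}$$

$$\begin{aligned}
\Bigl|\sum_j j\alpha_{gj}-\sum_{a'}J_g(a,a')\xi'_{a'}\Bigr|&\le d(1-\xi_a),\\
\Bigl|\sum_i i\beta_{gi}-\sum_{a'}I_g(a,a')\xi'_{a'}\Bigr|&\le d(1-\xi_a),\\
\Bigl|\nu_g-\sum_{a'}V_g(a,a')\xi'_{a'}\Bigr|&\le 1-\xi_a,
\end{aligned} \tag{9}$$

$$\alpha_{gj}\le z_{gj}\le(\Theta+1)\alpha_{gj},\qquad 0\le\sum_jz_{gj}-1-\sum_i2^i\eta_{gi}\le1. \tag{10}$$

This is a system of $O(d)$ linear inequalities, with integer coefficients, in $O(d)$ variables. Let $Bz\ge b$ be the same system with every inequality relaxed by $\frac18$, where $z$ lists both data and controls.

Apply Lemma 3 with $T=0$, $\ell=\mathbf 1$ and $\theta=c^t\ell+\Theta$. Here $c$ equals 1 on the data and a large integer $\Gamma$ on the controls. In the simplex $\{u>\ell,\ c^tu<\theta\}$, data coordinates lie in $(1,1+\Theta)$ and control coordinates lie in $(1,1+\Theta/\Gamma)$. Choose $\Gamma=2^{O(d)}$ so that rounding the controls of any $u_S$ to $0$ or $1$ changes each component of $Bu_S$ by less than $\frac18$.

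Suppose the formula is unsatisfiable, and let $u$ be in the simplex. The integers $\lfloor u_{gj}-1\rfloor$ exhibit some forbidden pattern. Let $S$ contain the three data coordinates involved and the controls that should equal 1. The rounded vector satisfies (8)–(10), so $Bu_S\ge b$. Hence $G=\varnothing$.

Suppose instead that integers $0\le Y_{gj}<2^d$ exhibit no pattern. Take $u_{gj}=Y_{gj}+\frac32$, and take the controls close enough to 1 that $u$ is in the simplex. If $Bu_S\ge b$, the rounded vector satisfies (8)–(10) to within $\frac14$. By integrality, (8) and (9) hold exactly. By (10), $S$ contains exactly the selected data coordinate of each copy, and $\sum_i2^i\eta_{gi}$ equals the selected $Y_{gj}$. The selected pattern therefore occurs, a contradiction. Hence $u\in G$.

By Cramer's rule and Hadamard's inequality, (1) holds with $1/\mu=K=2^E$, where $E$ is a fixed polynomial in the encoding length of $(A,v)$. So $M(A,v)$ is computed in polynomial time. Its order is $O(\sqrt L)$, and a $2^{o(n^2)}\Lambda^{O(1)}$ algorithm would contradict ETH.

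A test set computed within that time would give such an algorithm, because each test needs only $2^n$ linear systems. ∎

## 8. CONCLUSION

The instability discovered in [8] is what obstructs continuous test sets on the sphere. In any order where it is absent, the proof of Theorem 1 supplies such a set. From order 8 on, it can occur at a continuum of places at once, and no finite set suffices. We have not settled the orders $4\le n\le7$, nor the coefficient of the linear term in $\kappa(n)$. It also remains open whether Q-matrices can be recognized in time $2^{cn^2}\Lambda^{O(1)}$ for some $c<1$.
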